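\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bM}{\bar{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Linear Particle Systems with Random Coefficients: Almost Sure Growth Rates on Arbitrary Undirected Networks with Small Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discrete-time linear particle systems coupled through a symmetric stochastic weight matrix and a symmetric gain. The coefficient matrices are independent and identically distributed over nodes and times, square integrable and nondegenerate, and their mean is symmetric. We determine the top Lyapunov exponent up to an error that vanishes with the largest weight, uniformly in the number of nodes and in the topology. Neither positivity nor a graph limit is assumed. The exponent is the infimum over $s\in[1,2]$ of the larger of two rates: the $L^s$ growth rate of one particle without input, and an $\ell^s$ growth rate of the mean response of the network. On dense networks, and on networks converging to a graphon in operator norm, it reduces to the larger of the first-moment rate and the rate of the mean. On other sparse networks an intermediate moment can decide stability. As an application, we obtain the almost sure rate of distributed stochastic gradient descent for noiseless least squares with identically distributed Gaussian data. For suitable step sizes on Hamming graphs, this algorithm diverges almost surely although its mean and the first-moment test are both stable, or converges almost surely although it diverges in mean square.
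\end{abstract}

\section{Introduction}
\IEEEPARstart{N}{etworks} of weakly interacting particles with random coefficients describe coupled chaotic maps, growth with redistribution, and learning algorithms run by many computers. When every link is weak, each particle feels an average over many others, and the network is usually replaced by a mean field or graphon model. Laws of large numbers justify this replacement on bounded time intervals. Whether the finite system converges is a question about unbounded intervals. For a linear system, it is decided by the sign of the top Lyapunov exponent, which is the subject of this paper.

\subsection{Related Work}
Bayraktar, Chakraborty and Wu (\cite{BCW}) proved laws of large numbers for graphon particle systems, and Bayraktar and Wu (\cite{BW}) made the approximation uniform in time under dissipativity. Chen, Li and Zong (\cite{CLZ1}) allowed time-varying random coefficients. They proved a law of large numbers in both space and time on bounded intervals and applied it to distributed stochastic gradient descent (SGD). In \cite{CLZ2}, they proved mean square convergence of the limiting algorithm for strongly convex costs and vanishing gains.

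With constant gains, sampling noise is multiplicative and can destabilize SGD. Vogels, Hendrikx and Jaggi (\cite{VHJ}) computed the mean square rate of distributed SGD for isotropic Gaussian quadratic costs on general networks. Stationary laws and their tails are studied in \cite{GHSYZ} and \cite{VMD}. For a single node, Chemnitz and Engel (\cite{CE}) characterized stable minimizers by a Lyapunov exponent. These works do not evaluate the exponent of a large network.

A second line of work comes from statistical physics. Takeuchi et al.\ (\cite{TCGPT}) introduced a random multiplier model on the complete graph. Their heuristic analysis gives the Lyapunov vector a tail of index one, which singles out the first moment. Velasco, L\'opez and Paz\'o (\cite{VLP}) revisited this model for positive multipliers. Bernard, Bouchaud and Le Doussal (\cite{BBL}) described the competition between the mean field and rare, fast growing sites for positive growth on the complete graph. Ahmad and Tanzi (\cite{AT}) studied exponents of coupled maps in which the number of particles tends to infinity before time does. Cook and Derrida (\cite{CD}) and Derrida, Evans and Speer (\cite{DES}) found three phases for directed polymers with complex weights on trees. Their phase diagram is the closest antecedent of our formula. On a tree, paths that separate never meet again. On a general network they do, and their contributions can cancel.

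\subsection{Motivations and Models}
A \emph{network} is a symmetric matrix $W=(w_{ij})\in\R^{N\times N}$ with nonnegative entries and unit row sums. Its largest weight is $\delta(W)=\max_{i,j}w_{ij}$. For instance, a $D$-regular graph with equal weights has $\delta(W)=1/D$, whatever its size. We study the particle system
\begin{equation}\label{sys}
z_i(t+1)=G_i(t)z_i(t)+\sum_{j=1}^N w_{ij}F\big(z_j(t)-z_i(t)\big),\qquad i=1,\dots,N,
\end{equation}
where $z_i(t)\in\R^n$, $F\in\R^{n\times n}$ is deterministic, and the $G_i(t)$ are independent copies of a random matrix $G$. This is a linear version of the discrete-time system of \cite{CLZ1}, with a fixed step and with general weights.

\textbf{Example 1}: Suppose that the kernels $Nw_{ij}$ approach a graphon $A$. The corresponding graphon particle system is
\begin{equation}\label{graphon}
z_p(t+1)=G_p(t)z_p(t)+\int_0^1A(p,q)F\big(E[z_q(t)]-z_p(t)\big)dq,\qquad p\in[0,1].
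\end{equation}

\textbf{Example 2}: Let node $i$ receive at time $t$ an independent sample $x_i(t)\sim\mathcal N(0,H)$, with $H$ positive definite, and the label $y_i(t)=x_i(t)^\tp z^*$. Distributed SGD for least squares, with consensus gain $\alpha>0$ and step size $h>0$, is
\begin{equation}\label{sgd}
z_i(t+1)=z_i(t)+\alpha\sum_{j=1}^Nw_{ij}\big(z_j(t)-z_i(t)\big)-h\,x_i(t)\big(x_i(t)^\tp z_i(t)-y_i(t)\big).
\end{equation}
The errors $z_i(t)-z^*$ satisfy (\ref{sys}) with $G=I-hxx^\tp$ and $F=\alpha I$.

Two questions arise from the approximation in \cite{CLZ1}. The first is which properties of the limit (\ref{graphon}) decide whether a single run of the finite system converges. The second is what replaces them on sparse networks that have no graphon limit.

\subsection{Contributions}
We answer both questions when the weights are small, $F$ and $E[G]$ are symmetric, and $G$ is square integrable and satisfies a small ball condition. Theorem \ref{main} states that the top Lyapunov exponent of (\ref{sys}) is
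\[
\lambda(W)=\inf_{1\le s\le2}\max\{g(s),\sigma_s(W)\}+o(1)\qquad\text{as }\delta(W)\to0,
\]
uniformly over all networks of all sizes. Here $g(s)$ is the $L^s$ growth rate of a particle that receives no input, and $\sigma_s(W)$ is computed from the deterministic mean dynamics.

On dense networks, and on networks converging to a graphon in operator norm, the relevant moment is $s=1$. This agrees with the heuristics of \cite{TCGPT}. In general the network selects a moment between one and two. We evaluate the formula for scalar states on Cartesian powers of vertex-transitive graphs. For the algorithm (\ref{sgd}), we exhibit two networks with the same nonzero eigenvalues such that the algorithm converges on one and diverges on the other.

The upper bound is a fractional moment estimate, in the spirit of \cite{AM}. The lower bound is the main difficulty, because contributions can cancel and no loss of order $\log N$ is affordable. We build it from cycles with two stages. In the first stage, a signal spreads from one node according to the mean dynamics. In the second, we follow one of the nodes reached whose coefficients are exceptionally large, as in the polymer arguments of \cite{BBL} and \cite{DES}. The first stage may last far longer than a law of large numbers on bounded intervals can cover. To control it, we tune a discount rate so that the mean response has a small prescribed Perron root $\theta$. The random part of the response then has size $O(\theta^2)$. The stages are joined by averaging over single coefficients, a device familiar from localization theory (\cite{AM}).

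Section II states the main theorem. Section III evaluates it on several classes of networks and applies it to SGD. Section IV concludes, and the appendices contain the proofs.

We use the following notation. The Euclidean norm and the operator norm are written $\|\cdot\|$, and $\|X\|_{L^s}=(E\|X\|^s)^{1/s}$. A matrix $X\in\R^{nN\times nN}$ has blocks $X_{ij}=e_i^\tp Xe_j$, where $e_i\in\R^{nN\times n}$ is the inclusion of the $i$th block. We put $|X|_s=\max_j(\sum_i\|X_{ij}\|^s)^{1/s}$ and $\log^-x=\max\{-\log x,0\}$. Inequalities between nonnegative $N\times N$ matrices are entrywise. A network is \emph{vertex-transitive} if the permutations preserving it act transitively on its nodes. Constants $c,C>0$ may depend on $F$, on the law of $G$ and on parameters already fixed, but not on $W$ or $N$.

\section{The Almost Sure Growth Rate}
The matrix $F$ and the law of $G$ are fixed and satisfy the following assumptions throughout.

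\begin{assumption}\label{a1}
$E\|G\|^2<\infty$, the matrices $E[G]$ and $F$ are symmetric, and $F\ne0$.
\end{assumption}

\begin{assumption}\label{a2}
There are $L>0$ and $\beta\in(0,1]$ such that $\Prob(|y^\tp Gx-b|\le r)\le Lr^\beta$ for all unit vectors $x,y\in\R^n$, all $b\in\R$ and all $r>0$.
\end{assumption}

Put $M_i(t)=G_i(t)-F$, $M=G-F$, $\bM=E[M]$ and $\bW=W\otimes F$. We also write $\bM$ for $I_N\otimes\bM$. Then (\ref{sys}) reads $z(t+1)=T(t)z(t)$, where
\[
T(t)=\operatorname{diag}\big(M_1(t),\dots,M_N(t)\big)+\bW,\qquad P:=E[T(t)]=\bM+\bW .
\]
Let $\Phi(t,u)=T(t-1)\cdots T(u)$ and $\Pi_i(t,u)=M_i(t-1)\cdots M_i(u)$, with empty products equal to the identity. Write $\Phi(t)=\Phi(t,0)$ and $\Pi(t)=\Pi_1(t,0)$. By \cite{FK}, the top Lyapunov exponent
\[
\lambda(W)=\lim_{t\to\infty}\frac1tE\log\|\Phi(t)\|=\lim_{t\to\infty}\frac1t\log\|\Phi(t)\|\quad\text{a.s.}
\]
exists. We express it through two families of rates, indexed by $s\in[1,2]$. The first does not involve the network:
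\[
g(s)=\lim_{t\to\infty}\frac1t\log\|\Pi(t)\|_{L^s}.
\]
For $n=1$, it equals $\log\|M\|_{L^s}$. The second involves $G$ only through its mean. Define the \emph{mean response}
\[
R(0)=\bW,\qquad R(k)=\bW P^{k-1}\bW\quad(k\ge1).
\]
Thus $R(k)_{ij}$ is the expected influence of node $j$ on node $i$ along histories of $k+1$ steps that begin and end with a transmission. For $\gamma\in\R$, define the symmetric nonnegative $N\times N$ matrices
\begin{equation}\label{defB}
B_{s,\gamma}(k)=\Big(e^{-s\gamma(k+1)}\|R(k)_{ij}\|^s\Big)_{i,j},\qquad \hat B_{s,\gamma}=\sum_{k\ge0}B_{s,\gamma}(k).
\end{equation}
Let $\sigma_s(W)$ be the value of $\gamma$ at which the Perron root $\|\hat B_{s,\gamma}\|$ equals one. Put $\kappa=\|\bM\|+\|F\|$.

\begin{lemma}\label{basic}
Under Assumptions \ref{a1}--\ref{a2}, the following hold.

(i) The function $g$ is finite, continuous and nondecreasing on $[1,2]$, and $\|\bM\|\le e^{g(1)}$. Moreover, $e^{g(s)t}\le\|\Pi(t)\|_{L^s}\le Ce^{g(s)t}$ for all $s\in[1,2]$ and $t\ge0$.

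(ii) The number $\sigma_s(W)$ exists, is unique, is nonincreasing in $s$, and is at most $\log(2\kappa)$.

(iii) If $W$ is connected, then $t^{-1}\log\|z(t)\|\to\lambda(W)$ a.s.\ for every deterministic $z(0)\ne0$.
\end{lemma}

The main result is the following.

\begin{theorem}\label{main}
Let Assumptions \ref{a1}--\ref{a2} hold, and put
\begin{equation}\label{Gamma}
\Gamma(W)=\inf_{1\le s\le2}\max\{g(s),\sigma_s(W)\}.
\end{equation}
For every $\eps>0$ there is $\delta_0>0$, depending only on $\eps$, $F$ and the law of $G$, such that
\[
|\lambda(W)-\Gamma(W)|\le\eps
\]
for every $N$ and every network $W$ on $N$ nodes with $\delta(W)\le\delta_0$.
\end{theorem}
\begin{proof}
Lemma \ref{basic} and Theorem \ref{main} are proved in Appendix A.
\end{proof}

\begin{remark}
Since $g$ is nondecreasing and $\sigma_s$ is nonincreasing, (\ref{Gamma}) has three regimes. If $\sigma_2\ge g(2)$, the mean dynamics dominate and $\Gamma=\sigma_2$. If $\sigma_s\le g(s)$ already for $s$ close to one, then $\Gamma$ is close to $g(1)$. Otherwise the two curves cross at an intermediate point $s^*$, and $\Gamma=g(s^*)$.
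\end{remark}

\begin{remark}
Assumption \ref{a2} cannot simply be dropped. Let $n=1$, $F=1$ and $w_{ij}=1/N$, and let $G$ equal $0$ or $1$ with probability $1/2$ each. Almost surely, $T(t)=W-I$ and $T(t+1)=W$ for some $t$. The product of these matrices is zero, so $\lambda(W)=-\infty$ for every $N$, whereas $g(1)=-\log2$.
\end{remark}

\section{Graphon Limits, Sparse Networks and Distributed SGD}
\subsection{Evaluation of the Growth Rate}
We first show that the density of a network limits the moments that can matter. Below, $W_N$ has $N$ nodes, $P_N$ is its mean matrix, and $N$ tends to infinity along any sequence.

\begin{corollary}\label{density}
Let Assumptions \ref{a1}--\ref{a2} hold. Suppose that $\delta(W_N)\to0$ and $\delta(W_N)=O(N^{-a})$ for some $a\in[0,1]$. Then
\[
\max\{g(1),\log\|P_N\|\}-o(1)\le\lambda(W_N)\le\max\Big\{g\Big(\frac2{1+a}\Big),\log\|P_N\|\Big\}+o(1).
\]
In particular, the two bounds agree for dense networks, that is, for $a=1$.
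\end{corollary}

The lower bound is also exact near a graphon, however sparse the network is. For a bounded symmetric kernel $A$ on $[0,1]^2$, let $P_A=\bM+A\otimes F$ act on $L^2([0,1],\R^n)$, where $A$ is identified with its integral operator. Let $A^N$ be the step kernel equal to $Nw_{ij}$ on $(\frac{i-1}N,\frac iN]\times(\frac{j-1}N,\frac jN]$.

\begin{corollary}\label{graphoncor}
Let Assumptions \ref{a1}--\ref{a2} hold. If $A^N$ converges to a bounded symmetric kernel $A$ in the operator norm of $L^2[0,1]$, then
\[
\lim_{N\to\infty}\lambda(W_N)=\max\{g(1),\log\|P_A\|\}.
\]
\end{corollary}

Both terms belong to the graphon system (\ref{graphon}). Its mean evolves by $P_A$, and $g(1)$ is the growth rate of the first absolute moment of a particle whose mean field input is zero. The corollary applies, with $A\equiv1$, to all regular graphs whose nontrivial normalized eigenvalues tend uniformly to zero.

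The next result concerns sparse networks to which Corollary \ref{graphoncor} need not apply. Given a network $K$, its $d$th Cartesian power is $K^{[d]}=d^{-1}\sum_{a=1}^dK^{(a)}$, where $K^{(a)}$ acts as $K$ on the $a$th coordinate and as the identity on the others.

\begin{corollary}\label{powers}
Let Assumptions \ref{a1}--\ref{a2} hold with $n=1$. Let $K$ be a vertex-transitive network with zero diagonal, and put
\[
\rho_s=\sup_{\zeta\in\mathbb C\setminus\{0\}}\frac1{|\zeta|}\log\big\|e^{\zeta(\bM I+FK)}e_1\big\|_{\ell^s}.
\]
Then
\[
\lim_{d\to\infty}\lambda(K^{[d]})=\inf_{1<s\le2}\max\{g(s),\log\rho_s\}.
\]
\end{corollary}
\begin{proof}
Corollaries \ref{density}--\ref{powers} are proved in Appendix B.
\end{proof}

\subsection{Almost Sure Stability of the SGD Algorithm}
We now return to the algorithm (\ref{sgd}). Initial states are deterministic and not all equal to $z^*$.

\begin{corollary}\label{sgdcor}
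Fix $H$, $\alpha$, $h$ and $\eps>0$, and define $\Gamma$ from $G=I-hxx^\tp$ and $F=\alpha I$. There is $\delta_0>0$ such that, on every connected network with $\delta(W)\le\delta_0$,
\[
\Big|\lim_{t\to\infty}\frac1t\log\max_i\|z_i(t)-z^*\|-\Gamma(W)\Big|\le\eps\quad\text{a.s.}
\]
Hence the algorithm converges exponentially a.s.\ if $\Gamma(W)<-\eps$, and diverges exponentially a.s.\ if $\Gamma(W)>\eps$.
\end{corollary}

The following example shows that the intermediate moments in (\ref{Gamma}) are needed.

\begin{corollary}\label{example}
Let $n=1$, $H=1$ and $\alpha=1$. Let $K$ be the complete graph on $20$ nodes, with weights $1/19$ and zero diagonal, so that $K^{[d]}$ is a Hamming graph. For all sufficiently large $d$, the following hold.

(i) For $h=0.7$, the algorithm on $K^{[d]}$ converges a.s., but its mean square error tends to infinity.

(ii) For $h=0.85$, the algorithm on $K^{[d]}$ diverges a.s., although $g(1)<0$ and $\|P\|<1$.

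(iii) For $h=0.85$, the algorithm converges a.s.\ on $K^{[d]}\otimes(D^{-1}\mathbf 1_D\mathbf 1_D^\tp)$ when $D$ is large enough in terms of $d$.
\end{corollary}
\begin{proof}
Corollaries \ref{sgdcor}--\ref{example} are proved in Appendix B.
\end{proof}

\begin{remark}
The network in (iii) replaces each node of the network in (ii) by $D$ copies. The two networks have the same step kernel and the same nonzero eigenvalues, with the same multiplicities. Neither of these objects determines almost sure stability.
\end{remark}

\section{Conclusions}
Under Assumptions \ref{a1}--\ref{a2}, we have determined the almost sure growth rate of the system (\ref{sys}) on all undirected networks with unit row sums, up to an error that vanishes with the largest weight. Near a graphon, the rate is given by the mean dynamics and the first moment of one particle. On other sparse networks, a moment between one and two can take over, and this changes the set of stable step sizes of distributed SGD. We have not quantified the error. Directed networks, node-dependent coefficient laws and coefficients correlated in time are not covered.

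\appendices
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\section{}
We write $\delta=\delta(W)$. Since $W$ is doubly stochastic,
\begin{equation}\label{crude}
\|R(k)_{ij}\|\le\delta\kappa^{k+1},\qquad\sum_i\|R(k)_{ij}\|\le\kappa^{k+1},\qquad\sum_iB_{s,\gamma}(k)_{ij}\le\delta^{s-1}(\kappa e^{-\gamma})^{s(k+1)}.
\end{equation}
The first lemma bounds the cost of cancellation in one coefficient.

\begin{lemma}\label{one}
There is $C_0$ such that, for all deterministic matrices $Y,X,V$ of compatible sizes,
\[
\|YMX+V\|\ge e^{-Z}\max\{\|Y\|\|X\|,\|V\|\}
\]
for a random variable $Z\ge0$ with $\|Z\|_{L^2}\le C_0$.
\end{lemma}
\begin{proof}
We may assume that the maximum is one. Put $\vartheta=\|Y\|\|X\|$ and let $0<r\le1/2$. If $\vartheta\ge\sqrt r$, test $YMX+V$ against top singular vectors of $Y$ and $X$. Assumption \ref{a2} gives
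\[
\Prob(\|YMX+V\|\le r)\le L(r/\vartheta)^\beta\le Lr^{\beta/2}.
\]
If $\vartheta<\sqrt r$, then $\|V\|=1$ and the same event forces $\vartheta\|M\|\ge1/2$. Its probability is then at most $2\sqrt r\,E\|M\|$. So $Z=\log^-\|YMX+V\|$ has a uniform exponential tail.
\end{proof}

For $v\le u<t$, the matrix $\Phi(t,v)$ is affine in $M_i(u)$. Lemma \ref{one} therefore gives, for deterministic $Y$ and $X$,
\begin{equation}\label{split}
\|Y\Phi(t,v)X\|\ge e^{-Z}\|Y\Phi(t,u+1)e_i\|\,\|e_i^\tp\Phi(u,v)X\|,
\end{equation}
where $Z\ge0$ has conditional $L^2$ norm at most $C_0$ given all coefficients other than $M_i(u)$. We call this \emph{splitting at $(i,u)$}. The node $i$ may be random, provided that it does not depend on the coefficients at time $u$. Splitting at $(j,u)$ for every $u<t$ gives
\begin{equation}\label{stay}
\big\|\log^-\|\Phi(t)_{jj}\|\big\|_{L^2}\le C_0t .
\end{equation}
This bound also holds conditionally on the coefficients of all nodes other than $j$. In particular, $\lambda(W)$ is finite.

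\medskip
\emph{Proof of Lemma \ref{basic}:}
(i) Put $a_t=\log\|\Pi(t)\|_{L^s}$. Independence gives $a_{t+u}\le a_t+a_u$. Lemma \ref{one} and Jensen's inequality give $a_{t+u+1}\ge a_t+a_u-C_0$. Fekete's lemma, applied to $a_t$ and to $a_{t-1}-C_0$, yields
\[
tg(s)\le a_t\le(t+1)g(s)+C_0 .
\]
In particular, $-C_0\le g(s)\le\log\|M\|_{L^2}$. Thus $g$ is the uniform limit of the continuous nondecreasing functions $s\mapsto a_t/t$. Since $\bM$ is symmetric, $\|\bM\|^t=\|E\Pi(t)\|\le Ce^{g(1)t}$, and so $\|\bM\|\le e^{g(1)}$.

(ii) Let $P=\sum_\mu\mu Q_\mu$ be the spectral decomposition of $P$. Then $R(k)=\sum_\mu\mu^{k-1}\bW Q_\mu\bW$ for $k\ge1$, and the matrices $\bW Q_\mu\bW$ are positive semidefinite. Let $e^{\gamma_c}\ge0$ be the largest $|\mu|$ with $\bW Q_\mu\bW\ne0$. For $\gamma>\gamma_c$, the series (\ref{defB}) converges geometrically. On this interval its norm is continuous and strictly decreasing, and tends to zero as $\gamma\to\infty$.

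The norm tends to infinity as $\gamma\downarrow\gamma_c$. If $\gamma_c$ is finite, this holds because $e^{-\gamma_ck}\operatorname{Tr}R(k)$ is bounded away from zero along odd $k$. If $\gamma_c=-\infty$, it follows from the term $k=0$. Hence $\|\hat B_{s,\gamma}\|$ takes each positive value exactly once. The same is true of the largest column sum of $\hat B_{s,\gamma}$.

At $\gamma=\sigma_s$, all entries of all the matrices $B_{s,\gamma}(k)$ are at most one. So $\hat B_{s',\gamma}\le\hat B_{s,\gamma}$ for $s'\ge s$, and $\sigma_{s'}\le\sigma_s$. Finally, by (\ref{crude}) the column sums of $\hat B_{s,\gamma}$ are at most one at $\gamma=\log(2\kappa)$.

(iii) Choose $j$ with $z_j(0)\ne0$ and put $v=2N+2$. For any node $i$, follow a path from $j$ to $i$, splitting between consecutive edges and at all remaining steps. This shows that $E\log\|\Phi(v-1,1)_{ij}\|>-\infty$. Now let $i$ maximize $\|\Phi(t,v)e_i\|$, and split at $(i,v-1)$ and at $(j,0)$. We obtain
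\[
E\log\|z(t)\|\ge E\log\|\Phi(t-v)\|-O(1)\qquad\text{as }t\to\infty.
\]
Hence the nonnegative variables $t^{-1}\log(\|\Phi(t)\|\|z(0)\|/\|z(t)\|)$ tend to zero in mean. They have an almost sure limit in $[0,\infty]$ by the multiplicative ergodic theorem (\cite{Ru}). This limit is zero by Fatou's lemma. \hfill$\blacksquare$

\medskip
We next compare the mean response with the \emph{random response}
\[
U(0)=\bW,\qquad U(k)=\bW\Phi(k,1)\bW\quad(k\ge1),
\]
which depends only on the coefficients at times $1,\dots,k-1$. Given $s$ and $\gamma$, we drop these indices from $B$ and put
\[
D(k)_{ij}=e^{-s\gamma(k+1)}E\|U(k)_{ij}-R(k)_{ij}\|^s,\qquad\hat D=\sum_{k\ge0}D(k).
\]

\begin{lemma}\label{fluct}
For every $\eps>0$ there are constants $C$ and $C_*\ge1$ such that, for all networks, all $s\in[1,2]$ and all $\gamma\ge g(s)+\eps$,
\begin{align}
D(k)&\le C\sum_{u+v<k}e^{-\eps(k-u-v)/2}B(v)\big(B(u)+D(u)\big),\label{rec}\\
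\hat D&\le\sum_{r\ge1}C_*^r\hat B^{r+1}.\label{sum}
\end{align}
If in addition $\|\hat B\|\le1/(2C_*)$, then $\lambda(W)\le\gamma$.
\end{lemma}
\begin{proof}
Put $X(0)=0$ and $X(t)=\Phi(t,1)\bW$ for $t\ge1$. Then $X(t+1)_{lj}=M_l(t)X(t)_{lj}+U(t)_{lj}$, so
\[
X(t)_{lj}=\sum_{u<t}\Pi_l(t,u+1)U(u)_{lj}.
\]
The two factors in each term are independent. Lemma \ref{basic} (i) and the inequalities of Minkowski and Jensen give
\begin{equation}\label{f1}
e^{-s\gamma t}E\|X(t)_{lj}\|^s\le C\sum_{u<t}e^{-\eps(t-1-u)}\big(B(u)+D(u)\big)_{lj}.
\end{equation}
Variation of constants around $P$ gives
\[
U(k)_{ij}-R(k)_{ij}=\sum_{t=1}^{k-1}\sum_{l=1}^N(\bW P^{k-1-t})_{il}\big(M_l(t)-\bM\big)X(t)_{lj}.
\]
In the lexicographic order of $(t,l)$, the summands are martingale differences. For real martingale differences $\xi_a$ and $s\in[1,2]$, one has $E|\sum_a\xi_a|^s\le2\sum_aE|\xi_a|^s$ (\cite{vBE}). Applying this to each of the $n^2$ entries, we get
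\begin{equation}\label{f2}
E\|U(k)_{ij}-R(k)_{ij}\|^s\le C\sum_{t=1}^{k-1}\sum_l\|(\bW P^{k-1-t})_{il}\|^s\,E\|X(t)_{lj}\|^s.
\end{equation}
By induction, $\bW P^r=\sum_{v=0}^rR(v)\bM^{r-v}$. Since $\|\bM\|\le e^{\gamma-\eps}$, it follows that
\begin{equation}\label{f3}
e^{-s\gamma(r+1)}\|(\bW P^r)_{il}\|^s\le C\sum_{v\le r}e^{-\eps(r-v)}B(v)_{il}.
\end{equation}
Insert (\ref{f1}) and (\ref{f3}) in (\ref{f2}), and use $e^{-\gamma}\le e^{-g(1)}$. A pair $(u,v)$ occurs for $k-1-u-v$ values of $t$, each time with weight $e^{-\eps(k-2-u-v)}$. This proves (\ref{rec}).

The partial sums $\hat D_k=\sum_{u\le k}D(u)$ therefore satisfy $\hat D_0=0$ and $\hat D_k\le C_*\hat B(\hat B+\hat D_{k-1})$. Iteration gives (\ref{sum}).

If $\|\hat B\|\le1/(2C_*)$, then $\hat B$ and $\hat D$ are finite, so $e^{-\gamma k}E\|U(k)\|$ is bounded in $k$. Expand $\Phi(t)$ according to the first step $u$ and the last step $v$ at which $\bW$ is used. Apart from $\operatorname{diag}(\Pi_i(t,0))$, each term is a product of three independent factors: $\operatorname{diag}(\Pi_i(t,v+1))$, a copy of $U(v-u)$, and $\operatorname{diag}(\Pi_i(u,0))$. Hence $E\|\Phi(t)\|=O(t^2e^{\gamma t})$ for the given network, and $\lambda(W)\le\gamma$.
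\end{proof}

The remaining lemmas give lower bounds. The next one reduces a lower bound to a single cycle.

\begin{lemma}\label{chain}
Let $S$ be a nonempty set of nodes, let $\psi:S\to\R$, and let $\gamma\in\R$. Suppose that for each $j\in S$ there are an integer $\tau_j\ge1$ and a random node $\iota_j\in S$, determined by the coefficients at times less than $\tau_j$, such that
\[
E\big[\log\|\Phi(\tau_j)_{\iota_jj}\|+\psi(\iota_j)-\psi(j)\big]\ge\gamma(\tau_j+1)+C_0 .
\]
Then $\lambda(W)\ge\gamma$.
\end{lemma}
\begin{proof}
Put $f_t(j)=E\log\|\Phi(t)e_j\|-\psi(j)-\gamma t$, which is finite by (\ref{stay}). Split at $(\iota_j,\tau_j)$. Since the later coefficients are independent of $\iota_j$, we get
\[
f_{t+\tau_j+1}(j)\ge E[f_t(\iota_j)]\ge\min_Sf_t .
\]
By induction, $f_t(j)\ge\min\{f_u(i):i\in S,\ u\le\max_l\tau_l\}$ for all $t$ and all $j\in S$. Divide by $t$ and let $t\to\infty$.
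\end{proof}

We also need a single event that carries the $s$th moment of $\Pi$.

\begin{lemma}\label{luck}
Let $s\in[1,2]$ and $\eps>0$. There are $m\ge1$, $a>0$ and a Borel set $\mathcal S$ of $m$-tuples of matrices with the following properties. The event $\{(M_1(0),\dots,M_1(m-1))\in\mathcal S\}$ has probability $q\in(0,1/2]$, we have $\|\Pi(m)\|\ge2a$ on this event, and
\begin{equation}\label{luckeq}
\log a-C_0\ge(m+1)\big(g(s)-\eps\big)+\frac1s\log\frac1q .
\end{equation}
\end{lemma}
\begin{proof}
Write $g=g(s)$ and $\mu_b(t)=E[\|\Pi(t)\|^s;\ \|M_1(u)\|\le b\text{ for all }u<t]$. Suppose that $\Prob(\|M\|>b)\le1/4$. In Lemma \ref{one}, the event $\{Z\le2C_0,\ \|M\|\le b\}$ then has probability at least $1/2$. Hence
\[
\mu_b(t+u+1)\ge c_0\mu_b(t)\mu_b(u),\qquad c_0=e^{-4C_0}/2 .
\]
By Lemma \ref{basic} (i), we can choose first $t$ and then $b$ so that $c_0\mu_b(t)\ge e^{s(g-\eps/2)(t+1)}$. Whenever $t+1$ divides $m+1$, it follows that $\mu_b(m)\ge r^s$ with $r=e^{(g-\eps/2)(m+1)}$.

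Values of $\|\Pi(m)\|$ below $r/2$ contribute at most $r^s/2$ to $\mu_b(m)$. The other contributing values lie in $[r/2,b^m]$, which is covered by $O(m)$ dyadic intervals. So for some $a$, the event $\{2a\le\|\Pi(m)\|<4a\}$ has a probability $q'$ satisfying $(4a)^sq'\ge r^s/(Cm)$. The law of $M$ has no atoms, so we can choose a subset $\mathcal S$ of probability $q=q'/2$. Then (\ref{luckeq}) holds for large $m$.
\end{proof}

The following lemma constructs the two-stage cycle.

\begin{lemma}\label{cycle}
Let $s\in[1,2]$ and $\eps\in(0,1]$. There is $\eta\in(0,1)$ such that, for every $\theta>0$, there is $\delta_0>0$ with the following property. Let $\delta(W)\le\delta_0$ and $\gamma\ge g(s)$. Suppose that a set $\mathcal K\subseteq\{0,1,\dots\}$ and a nonzero vector $\varphi\in[0,\infty)^N$ satisfy
\begin{equation}\label{perron}
\sum_{k\in\mathcal K}\sum_i\varphi_iB(k)_{ij}=\theta\varphi_j,\qquad\sum_{k\in\mathcal K}\sum_i\varphi_iD(k)_{ij}\le\eta\theta\varphi_j\qquad\text{for all }j.
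\end{equation}
Then $\lambda(W)\ge g(s)-5\eps$.
\end{lemma}
\begin{proof}
Write $g=g(s)$. Fix $\eta\in(0,1)$ so small that
\begin{equation}\label{eta}
34\eta(|g|+4+C_0)+C_0\sqrt{34\eta}\le\eps .
\end{equation}
Take $m,a,q,\mathcal S$ from Lemma \ref{luck}. Constants below may depend on $s$, $\eps$ and $\theta$, but not on $\gamma$ or $\varphi$. Let $S=\{j:\varphi_j>0\}$ and fix $j\in S$.

\emph{Step 1: Choice of a lag and of target nodes.} For $k\in\mathcal K$, put
\[
x_{k,i}=\frac{\varphi_iB(k)_{ij}}{\theta\varphi_j},\qquad y_{k,i}=\frac{\varphi_iD(k)_{ij}}{\theta\varphi_j}.
\]
Then $\sum x_{k,i}=1$ and $\sum y_{k,i}\le\eta$. Note that $\sum_{k\ge0,\ell\ge1}(k+1)^{-2}\ell^{-2}<3$. Hence there are $k\in\mathcal K$ and $\ell\ge1$ such that the set $I=\{i:2^{-\ell}<x_{k,i}\le2^{1-\ell}\}$ satisfies
\[
\sum_{i\in I}\Big(x_{k,i}-\frac{y_{k,i}}{2\eta}\Big)\ge\frac1{6(k+1)^2\ell^2}.
\]
These choices are deterministic, and $I\subseteq S$. Moreover,
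\begin{equation}\label{Isize}
|I|\ge\frac{2^\ell}{12(k+1)^2\ell^2},\qquad\sum_{i\in I}y_{k,i}\le4\eta2^{-\ell}|I| .
\end{equation}
Call $i\in I$ \emph{reached} if $\|U(k)_{ij}\|\ge\|R(k)_{ij}\|/2$. By Markov's inequality, $i$ fails to be reached with probability at most $4y_{k,i}/x_{k,i}$. So the expected number of nodes of $I$ that are not reached is at most $16\eta|I|$. With probability at least $1-32\eta$, at least half of $I$ is reached.

\emph{Step 2: Choice of a favourable node.} Let $\nu\ge0$ be the largest integer with $q^{-\nu}\le\max\{1,\eta|I|\}$, and put $\tau=k+1+\nu(m+1)$. Then $q^{-\nu}\ge q\eta|I|$. Together with (\ref{Isize}), this gives $2^\ell/\ell^2\le Ce^{C\tau}$, and hence
\begin{equation}\label{ell}
\ell\le C\tau .
\end{equation}
Divide the times $k+1,\dots,\tau-1$ into $\nu$ groups. Each group consists of one \emph{reserved} time followed by a \emph{window} of $m$ times. Call a node \emph{favourable} if its coefficients lie in $\mathcal S$ in every window. Nodes are favourable independently, with probability $q^\nu$, and independently of $U(k)$.

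The cycle \emph{succeeds} if some reached node is favourable, and then $\iota$ is the first such node. Otherwise we put $\iota=j$. If $\nu=0$, every node is favourable. If $\nu\ge1$, then $|I|q^\nu\ge1/\eta$. In both cases,
\begin{equation}\label{fail}
\Prob(\text{failure})\le32\eta+e^{-1/(2\eta)}\le34\eta .
\end{equation}

\emph{Step 3: Growth in a window.} Let $\mathcal A$ be generated by the coefficients at times $1,\dots,k-1$ and by the set of favourable nodes. Fix a window, let $\Phi'$ be the product of the matrices $T(t)$ over it, and let $i$ be favourable. Given $\mathcal A$, the $m$-tuples of coefficients of different nodes in this window are independent. Each has density at most $1/q$ with respect to its original law. For a node that is not favourable, this holds because $(1-q^\nu)^{-1}\le2\le1/q$.

The difference between $\Phi'_{ii}$ and the product of the coefficients of node $i$ is a sum over closed walks that use $\bW$ at some number $r\ge1$ of the $m$ steps. Each walk involves at most $m$ nodes. For a fixed set of $r$ steps, the weights of the walks sum to $(W^r)_{ii}\le\delta$. So the norm of the difference has conditional expectation at most $C\delta$, and
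\[
\Prob(\|\Phi'_{ii}\|<a\mid\mathcal A)\le C\delta .
\]
The conditional form of (\ref{stay}) gives $E[(\log^-\|\Phi'_{ii}\|)^2\mid\mathcal A]\le C_0^2m^2/q$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{window}
E\big[\log\|\Phi'_{ii}\|\mid\mathcal A\big]\ge\log a-C\sqrt\delta .
\end{equation}

\emph{Step 4: Growth in a successful cycle.} Work on the event of success, which belongs to $\mathcal A$. Write $i=\iota$ and $\Delta=\log(\varphi_i/\varphi_j)$. The choice of $i$ does not use the reserved times or the times $0$ and $k$. Split at node $i$ at every reserved time. The remaining factor $\Phi(k+1)_{ij}$ is affine in $M_j(0)$ and in $M_i(k)$, and it equals $U(k)_{ij}$ when they vanish. Apply Lemma \ref{one} to these coefficients, keeping the term $\|V\|$. With (\ref{window}), we get
\[
E\big[\log\|\Phi(\tau)_{ij}\|\mid\mathcal A\big]\ge\log\|U(k)_{ij}\|-2C_0+\nu\big(\log a-C_0-C\sqrt\delta\big).
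\]
Since $i\in I$, we have
\begin{equation}\label{level}
B(k)_{ij}\ge\theta2^{-\ell}e^{-\Delta}.
\end{equation}
As $i$ is reached and $\gamma\ge g$, this implies
\[
\log\|U(k)_{ij}\|\ge g(k+1)-\frac{\ell\log2+\Delta}s-C .
\]
By (\ref{luckeq}), (\ref{Isize}) and $q^{-\nu}\ge q\eta|I|$,
\[
\nu(\log a-C_0)\ge\nu(m+1)(g-\eps)+\frac{\ell\log2}s-2\log\big((k+1)\ell\big)-C .
\]
The two terms containing $\ell\log2$ cancel. By (\ref{ell}), $2\log((k+1)\ell)\le\eps\tau+C$. Therefore, for small $\delta$ and some constant $C_1>0$,
\begin{equation}\label{gain}
E\big[\log\|\Phi(\tau)_{ij}\|\mid\mathcal A\big]\ge(g-3\eps)(\tau+1)+C_0-\frac\Delta s-C_1 .
\end{equation}

It remains to absorb $C_1$. By (\ref{crude}), $B(k)_{ij}\le\delta e^{C\tau}$. With (\ref{level}) and (\ref{ell}), this yields $\log(1/\delta)\le C_2\tau+\Delta$. Put $\omega=C_1/\log(1/\delta)$, which does not depend on $j$. For small $\delta$,
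\[
C_1\le\omega(C_2\tau+\Delta)\le\eps\tau+\omega\Delta .
\]
Define $\psi=(1/s+\omega)\log\varphi$ on $S$. On the event of success, (\ref{gain}) becomes
\[
E\big[\log\|\Phi(\tau)_{\iota j}\|\mid\mathcal A\big]+\psi(\iota)-\psi(j)\ge(g-4\eps)(\tau+1)+C_0 .
\]

\emph{Step 5: Conclusion.} On failure, $\iota=j$. By (\ref{stay}) and (\ref{fail}),
\[
E\big[\log\|\Phi(\tau)_{jj}\|;\ \text{failure}\big]\ge-C_0\tau\sqrt{34\eta}.
\]
Adding the two contributions and using (\ref{eta}), we obtain
\[
E\big[\log\|\Phi(\tau)_{\iota j}\|+\psi(\iota)-\psi(j)\big]\ge(g-5\eps)(\tau+1)+C_0 .
\]
This holds for every $j\in S$, so Lemma \ref{chain} applies.
\end{proof}

Lemma \ref{cycle} cannot produce rates above $g(2)$. In that range we use a cycle that returns to its starting node.

\begin{lemma}\label{weak}
For every $\eps>0$ there is $\delta_0>0$ such that $\lambda(W)\ge\sigma_2(W)-\eps$ whenever $\delta(W)\le\delta_0$ and $\sigma_2(W)\ge g(2)+\eps$.
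\end{lemma}
\begin{proof}
Take $s=2$. Let $\theta\le1/(2C_*)$ be a small number, to be chosen in terms of $\eps$. The constants $c,C$ in this proof do not depend on $\theta$. Choose $\gamma$ so that the largest column sum of $\hat B$ is $\theta$. Then $\gamma>\sigma_2$, so Lemma \ref{fluct} applies. The row sums of $\hat B$ are at most $\theta$ by symmetry, and the column sums of $\hat D$ are at most $\theta$ by (\ref{sum}). Since $B(k)$ decays geometrically, we may define
\[
Q=\max_{k,i,j}\,(k+1)^4B(k)_{ij}.
\]

We first bound $Q$ from below. For $k\ge1$, the matrix $\|F\|^2R(2k-1)-R(k)^2$ is positive semidefinite, because $\|\bW\|=\|F\|$. Hence
\[
\sum_i\|R(k)_{ij}\|^2\le\operatorname{Tr}\big(R(k)^2\big)_{jj}\le n\|F\|^2\|R(2k-1)_{jj}\| .
\]
It follows that $\sum_iB(k)_{ij}\le CB(2k-1)_{jj}^{1/2}\le C\sqrt Q/k^2$. Sum over $k$, using (\ref{crude}) for $k=0$. We get $\theta\le C\delta+C\sqrt Q$, and so $Q\ge c\theta^2$ for small $\delta$.

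Next we show that a diagonal entry is comparable to $Q$. For odd $k$, we have $R(k)=X^\tp X$ and $R(k+1)=X^\tp PX$ with $X=P^{(k-1)/2}\bW$. So every block of $R(k)$ and of $R(k+1)$ has norm at most $(1+\kappa)\max_j\|R(k)_{jj}\|$. Also, $B(0)_{ij}\le C\delta^2<Q$ for small $\delta$. Thus there are $k\ge1$ and $j$ with
\begin{equation}\label{diag}
(k+1)^4B(k)_{jj}\ge cQ\ge c'\theta^2 .
\end{equation}
Put $\tau=k+1$. By (\ref{crude}) and (\ref{diag}), $\tau\to\infty$ as $\delta\to0$ for fixed $\theta$, uniformly in $W$.

Now put $Q'=\max_{t\le k}\max_{i,l}(t+1)^4D(t)_{il}$, which is finite. For $u+v<t$,
\[
(t+1)^4\le81(t-u-v)^4\big((u+1)^4+(v+1)^4\big).
\]
Insert this in (\ref{rec}). In the terms with $(v+1)^4$, bound $(v+1)^4B(v)$ by $Q$ and use the column sums of $\hat B+\hat D$. In the terms with $(u+1)^4$, bound $(u+1)^4(B(u)+D(u))$ by $Q+Q'$ and use the row sums of $\hat B$. This gives $Q'\le C\theta(Q+Q')$, and hence $Q'\le C\theta Q$ for small $\theta$. By (\ref{diag}), $D(k)_{jj}\le C\theta B(k)_{jj}$.

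By Chebyshev's inequality, $\|U(k)_{jj}\|\ge\|R(k)_{jj}\|/2$ with probability at least $1-C\theta$. On this event, apply Lemma \ref{one} to $M_j(0)$ and $M_j(k)$, as in Step 4 of the previous proof, and use (\ref{diag}). On its complement, use (\ref{stay}). Since $\gamma>\sigma_2$ and $g(2)\le\sigma_2\le\log(2\kappa)$, we obtain
\[
E\log\|\Phi(\tau)_{jj}\|\ge\sigma_2\tau-C\sqrt\theta\,\tau-2\log\tau-\log(1/\theta)-C .
\]
Choose $\theta$ with $C\sqrt\theta\le\eps/2$. For small $\delta$, $\tau$ is so large that the right side is at least $(\sigma_2-\eps)(\tau+1)+C_0$. Lemma \ref{chain} with $S=\{j\}$ completes the proof.
\end{proof}

\emph{Proof of Theorem \ref{main}:}
Fix $\eps\in(0,1]$ and write $\Gamma=\Gamma(W)$, so that $\Gamma\ge g(1)$. Let $C_*$ be given by Lemma \ref{fluct}. It suffices to prove that $\Gamma-7\eps\le\lambda(W)\le\Gamma+2\eps$ for small $\delta$.

For the upper bound, fix $s_0\in(1,2]$ with $g(s_0)\le g(1)+\eps$. Choose $s$ with $\max\{g(s),\sigma_s\}\le\Gamma+\eps$. Since $\sigma_s$ is nonincreasing, we may replace $s$ by $\max\{s,s_0\}$. Put $\gamma=\Gamma+2\eps$. Then $\gamma\ge g(s)+\eps$ and $\|\hat B_{s,\gamma-\eps}\|\le1$. By (\ref{crude}), for every $k_0$,
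\[
\|\hat B_{s,\gamma}\|\le\sum_{k<k_0}\|B_{s,\gamma}(k)\|+e^{-\eps k_0}\|\hat B_{s,\gamma-\eps}\|\le\delta^{s_0-1}C^{k_0}+e^{-\eps k_0}.
\]
Take $k_0$ large and then $\delta$ small, so that the right side is at most $1/(2C_*)$. Lemma \ref{fluct} gives $\lambda(W)\le\Gamma+2\eps$.

For the lower bound, we distinguish three cases.

\emph{Case 1: $\Gamma<g(1)+\eps$.} Take $s=1$, $\gamma=g(1)$, $\mathcal K=\{0\}$, $\varphi\equiv1$ and $\theta=\|F\|e^{-g(1)}$. Since $D(0)=0$, (\ref{perron}) holds. Lemma \ref{cycle} gives $\lambda(W)\ge g(1)-5\eps\ge\Gamma-6\eps$.

\emph{Case 2: $g(1)+\eps\le\Gamma\le g(2)+\eps$.} As $g$ is continuous, there is a finite subset of $[1,2]$, depending only on $\eps$ and $g$, that contains a point $s$ with $\Gamma-2\eps\le g(s)\le\Gamma-\eps$. Since $g(s)<\Gamma$, (\ref{Gamma}) forces $\sigma_s\ge\Gamma$. Let $\eta$ be given by Lemma \ref{cycle}, put $\theta=\eta/(2C_*)$, and choose $\gamma$ with $\|\hat B_{s,\gamma}\|=\theta$. Then $\gamma>\sigma_s\ge g(s)+\eps$. Let $\varphi\ge0$ be a Perron vector of $\hat B_{s,\gamma}$. By (\ref{sum}),
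\[
\varphi^\tp\hat D\le\sum_{r\ge1}C_*^r\theta^{r+1}\varphi^\tp\le2C_*\theta^2\varphi^\tp=\eta\theta\varphi^\tp .
\]
So (\ref{perron}) holds with $\mathcal K=\{0,1,\dots\}$, and $\lambda(W)\ge g(s)-5\eps\ge\Gamma-7\eps$.

\emph{Case 3: $\Gamma>g(2)+\eps$.} Then $\sigma_2\ge\Gamma$, and Lemma \ref{weak} gives $\lambda(W)\ge\Gamma-\eps$.

Only finitely many thresholds for $\delta$ have been used, and none depends on $W$ or $N$. \hfill$\blacksquare$

\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{B.\arabic{lemma}}
\section{}
We begin by relating $\sigma_s$ to the powers of $P$.

\begin{lemma}\label{eval}
(i) Let $s\in(1,2]$, $\rho>0$ and $\delta(W_N)\to0$. If $\rho^{-k}|R_N(k)|_s$ or $\rho^{-k}|P_N^k|_s$ is bounded in $k$ and $N$, then $\limsup_N\sigma_s(W_N)\le\log\rho$.

(ii) Let $s\in[1,2]$ and $r=\max\{e^{\sigma_s(W)},\|\bM\|\}$. Then $\|P\|\le r$. If $W$ is vertex-transitive, then also $|P^k|_s\le(k+1)^2r^k$ for all $k$.

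(iii) $\Gamma(W)\ge\max\{g(1),\log\|P\|\}$.
\end{lemma}
\begin{proof}
(i) Since $W$ is doubly stochastic, $|R(k)|_s\le\|F\|^2|P^{k-1}|_s$ for $k\ge1$. So it suffices to treat the first hypothesis. Let $\gamma>\log\rho$. The column sums of $B_{s,\gamma}(k)$ are $O((\rho e^{-\gamma})^{sk})$, uniformly in $N$. For each fixed $k$, they tend to zero by (\ref{crude}). Hence $\|\hat B_{s,\gamma}\|\to0$, and $\sigma_s(W_N)<\gamma$ for large $N$.

(ii) Expanding according to the first and the last use of $\bW$ gives
\[
P^k=\bM^k+\sum_{a+v+b=k-1}\bM^aR(v)\bM^b,
\]
a sum of at most $(k+1)^2$ terms. The entries of $\hat B_{s,\sigma_s}$ are at most one, so $\|R(v)_{ij}\|\le r^{v+1}$. Thus the blocks of $P^k$ have norm at most $(k+1)^2r^k$. As $P$ is symmetric, $\|P\|\le r$. If $W$ is vertex-transitive, all column sums of $\hat B_{s,\sigma_s}$ are equal, and so they equal one. Then $|R(v)|_s\le r^{v+1}$, and the same expansion bounds $|P^k|_s$.

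(iii) This follows from (ii) and $\|\bM\|\le e^{g(1)}\le e^{g(s)}$.
\end{proof}

By Theorem \ref{main}, it is enough to prove Corollaries \ref{density}--\ref{powers} with $\Gamma$ in place of $\lambda$.

\medskip
\emph{Proof of Corollary \ref{density}:}
The lower bound is Lemma \ref{eval} (iii). Let $s\in(1,2]$ satisfy $s\ge2/(1+a)$, so that $1/s-1/2\le a/2$. Since $\|\bW e_j\|^2\le\delta\|F\|^2$, H\"older's inequality gives, for $k\ge1$,
\[
|R_N(k)|_s\le N^{a/2}|R_N(k)|_2\le\sqrt{nN^a\delta(W_N)}\,\|F\|^2\|P_N\|^{k-1}.
\]
Apply Lemma \ref{eval} (i) along subsequences on which $\|P_N\|$ converges. This yields $\Gamma(W_N)\le\max\{g(s),\log\|P_N\|\}+o(1)$. If $a<1$, take $s=2/(1+a)$. If $a=1$, let $s\downarrow1$. \hfill$\blacksquare$

\medskip
\emph{Proof of Corollary \ref{graphoncor}:}
Testing on normalized indicators of the intervals gives $\delta(W_N)\le\|A^N-A\|_{L^2\to L^2}+\|A\|_\infty/N\to0$. The operator $P_{A^N}$ acts as $P_N$ on step functions and as $\bM$ on their orthogonal complement. Hence $\max\{\|P_N\|,\|\bM\|\}\to\|P_A\|$. This gives $\|\bM\|\le\|P_A\|$. With Lemma \ref{eval} (iii) and $\|\bM\|\le e^{g(1)}$, it also gives the lower bound.

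Let $s\in(1,2]$ and $\rho>\|P_A\|$. We have
\[
P_A^k=\bM^k+\sum_{b<k}P_A^{k-1-b}(A\otimes F)\bM^b .
\]
The operator $A$ is bounded from $L^s$ to $L^2$, and $L^2\subseteq L^s$. So $\|P_A^{k_0}\|_{L^s\to L^s}<\rho^{k_0}$ for some $k_0$. The operators $A^N-A$ are uniformly bounded on $L^1$. By the Riesz--Thorin theorem, they tend to zero in the operator norm of $L^s$. Hence $\|P_{A^N}^{k_0}\|_{L^s\to L^s}\le\rho^{k_0}$ for large $N$, and $\rho^{-k}|P_N^k|_s$ is bounded in $k$ and in large $N$. Lemma \ref{eval} (i) gives $\limsup_N\Gamma(W_N)\le\max\{g(s),\log\rho\}$. Let $s\downarrow1$ and $\rho\downarrow\|P_A\|$. \hfill$\blacksquare$

\medskip
\emph{Proof of Corollary \ref{powers}:}
The network $K^{[d]}$ is vertex-transitive, and $\delta(K^{[d]})\le1/d$. Let $P$ be its mean matrix and fix $s\in(1,2]$. Letting $\zeta\to\pm\infty$ shows that $\rho_s\ge\|\bM I+FK\|>0$. The matrices $K^{(a)}$ commute, so
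\begin{equation}\label{tensor}
\|e^{d\zeta P}e_1\|_{\ell^s}=\|e^{\zeta(\bM I+FK)}e_1\|_{\ell^s}^d .
\end{equation}
Hence $\|e^{\zeta P}e_1\|_{\ell^s}\le e^{\rho_s|\zeta|}$ for all $\zeta\in\mathbb C$. Cauchy's estimate on the circle of radius $k/\rho_s$ gives
\[
|P^k|_s\le k!\,(e\rho_s/k)^k\le e\sqrt k\,\rho_s^k\qquad(k\ge1).
\]
By Lemma \ref{eval} (i), $\limsup_d\sigma_s(K^{[d]})\le\log\rho_s$.

Conversely, let $r_d$ be the number in Lemma \ref{eval} (ii), which is bounded in $d$, and put $x=d|\zeta|r_d$. The left side of (\ref{tensor}) is at most $\sum_k(k+1)^2x^k/k!=(1+3x+x^2)e^x$. Taking logarithms and dividing by $d|\zeta|$ shows that $\liminf_dr_d\ge\rho_s$. Since $|\bM|\le e^{g(s)}$, we conclude that
\begin{equation}\label{pointwise}
\max\{g(s),\sigma_s(K^{[d]})\}\to\max\{g(s),\log\rho_s\}\qquad(1<s\le2).
\end{equation}
Finally, $g$ is uniformly continuous and $\sigma_s$ is nonincreasing. So restricting the infimum in (\ref{Gamma}) to a sufficiently fine finite grid in $(1,2]$ containing $2$ changes it arbitrarily little, uniformly in $d$. We may therefore pass to the infimum in (\ref{pointwise}). \hfill$\blacksquare$

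\medskip
\emph{Proof of Corollary \ref{sgdcor}:}
Assumption \ref{a1} is clear. For unit vectors $u,v$ and $b\in\R$, the variable $f=v^\tp Gu-b$ is a polynomial of degree two in the Gaussian vector $x$. Its variance is
\[
h^2\big((u^\tp Hu)(v^\tp Hv)+(u^\tp Hv)^2\big)\ge h^2\lambda_{\min}(H)^2 .
\]
For such polynomials, $\Prob(|f|\le r\|f\|_{L^2})\le C\sqrt r$ with an absolute constant $C$ (\cite{CW}). So Assumption \ref{a2} holds with $\beta=1/2$. Apply Theorem \ref{main} and Lemma \ref{basic} (iii). \hfill$\blacksquare$

\medskip
\emph{Proof of Corollary \ref{example}:}
Here $M=-hx^2$, $P=K^{[d]}-hI$, and $e^{g(s)}=hc_s$ with $c_s=(E|x|^{2s})^{1/s}$. The Gaussian moments give $c_1=1$, $c_{1.3}>1.21$ and $c_{1.5}<1.37$. The extreme eigenvalues of $K^{[d]}$ are $1$ and $-1/19$. So $\|P\|=h+1/19$ for both values of $h$. All the networks involved are connected, and Lemma \ref{basic} (iii) applies.

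(i) Let $h=0.7$. Then $e^{g(1.5)}<0.96$. By H\"older's inequality,
\[
|P^k|_{1.5}\le|P^k|_1^{1/3}|P^k|_2^{2/3}\le\big((1+h)(h+1/19)^2\big)^{k/3}\le0.97^{k/3}.
\]
Lemma \ref{eval} (i) and Theorem \ref{main} give $\limsup_d\lambda(K^{[d]})<0$.

Choose $i$ with $z_i(0)\ne z^*$ and put $v_l(t)=E(z_l(t)-z^*)^2$. Variation of constants around $P$ and the orthogonality of martingale differences give, for $t\ge2$,
\[
v_i(t)\ge2h^2\sum_{u<t}\sum_l\big((P^{t-1-u})_{il}\big)^2v_l(u)\ge2h^2v_i(t-1)+2h^4v_i(t-2).
\]
Likewise, $v_i(1)\ge2h^2v_i(0)>0$. Since $2h^2+2h^4>1.4$, we get $v_i(t)\to\infty$.

(ii) Let $h=0.85$. Then $e^{g(1)}=0.85$, $\|P\|<0.91$ and $e^{g(1.3)}>1.02$. Take $\zeta=-1$ in the definition of $\rho_s$. With $y=(1-e^{-20/19})/20$, we have
\[
e^{hI-K}e_1=e^{h+1/19}(e_1-y\mathbf 1),\qquad(1-y)^{1.3}+19y^{1.3}>1.17 .
\]
Therefore
\[
\rho_{1.3}\ge0.85+\frac1{19}+\frac{\log1.17}{1.3}>1.02 .
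\]
Since $g(s)$ is nondecreasing and $\rho_s$ is nonincreasing in $s$, we have $\max\{g(s),\log\rho_s\}\ge\log1.02$ for all $s\in(1,2]$. Corollary \ref{powers} gives $\lim_d\lambda(K^{[d]})\ge\log1.02>0$.

(iii) For fixed $d$ and $D\to\infty$, these networks are dense, and their mean matrices have norm $h+1/19$. By Corollary \ref{density} with $a=1$, their exponents tend to $\log(0.85+1/19)<0$. \hfill$\blacksquare$

\end{document}
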